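\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
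\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large\textbf{Near-Optimal Distributed Diamond Distance Estimation\\ of Unitary Channels at High Precision}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two separated laboratories hold unknown unitary channels on a $d$-dimensional system. Each can query its own channel coherently, but not its inverse, and the two communicate classically. We ask how many queries they need to estimate the diamond distance between the channels to additive error $\eps$. For $\eps\le c/\sqrt d$, where $c$ is a universal constant, we prove that the answer is
\[
\widetilde\Theta\!\left(\frac{d^{3/2}}{\eps}\right)
\]
per device, with a gap of $\log^{3/2}d$ between the two bounds. In this range, and up to that factor, this settles a question of Zheng, Wang, Yu, Xu and Zhang, who asked whether the complexity is $\Theta(\sqrt d/\eps)$. If both channels are promised to lie within distance $r\le1/100$ of a known target, we determine the complexity for every $\eps\le cr$: it is $\widetilde\Theta\big((d/\eps)\min\{r/\eps,\sqrt d\}\big)$.
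The lower bound allows ancillas, quantum memory, controlled queries and any finite amount of classical interaction. It hides a Gaussian correlation problem in one eigenvalue, and it bounds the information that forward queries reveal by continuing the oracle analytically. The upper bound combines coarse tomography with a distributed power method. Without the promise, the range $\eps\gg1/\sqrt d$ remains open between $\Omega(d/\eps^2)$ and $\widetilde\cO(d^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The diamond distance between two quantum channels measures how well any experiment can tell them apart with one use. It is the quantity to control when one device is to replace another inside a larger computation. Tomography of both devices determines it, but learns about $d^2$ parameters in order to report one. It is natural to ask how much of this work is needed.

We study this question for cross-platform verification~\cite{Elben,ALL}, where the devices have no quantum link. Zheng \emph{et al.}~\cite{Zheng} determined the cost of the average-case comparison. Their task, distributed similarity estimation of quantum channels (DSEC), is to estimate the normalized Choi overlap, and it takes $\Theta(\max\{\sqrt d/\eps,1/\eps^2\})$ queries. For the diamond distance between unitary channels they proved an $\Omega(\sqrt d)$ lower bound. They left the optimal complexity open and asked whether it is $\Theta(\sqrt d/\eps)$. To our knowledge, the best upper bound has been the $\cO(d^2/\eps)$ cost of tomography~\cite{HKOT}.

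\paragraph*{Problem setup.}
Alice can query $\cU=U(\cdot)U^\dagger$ and Bob can query $\cV=V(\cdot)V^\dagger$, where $U$ and $V$ are unknown $d\times d$ unitaries. They may use local operations and classical communication (LOCC). In \emph{distributed diamond distance estimation} (DDE) they must output $\|\cU-\cV\|_\diamond$ to additive error $\eps$ with probability at least $2/3$. As in~\cite{Zheng}, only forward queries are available, queries are counted per device, and communication is free.

Devices under comparison are often built to implement the same gate. We therefore also consider DDE \emph{with radius $r$}, where both channels are promised to be within diamond distance $r$ of a known unitary channel.

\paragraph*{Why DDE is not simply DSEC or certification.}
The Choi overlap depends on the normalized trace of $U^\dagger V$, whereas the diamond distance depends on its extreme eigenvalues. A single eigenvalue can change the distance by a constant and the overlap by only $\cO(1/d)$. Certification does not capture the difficulty either. Deciding whether a channel equals a known unitary or is $\eps$-far from it takes only $\cO(d/\eps)$ forward queries~\cite{CWZ}. Nor can a bound on the number of communicated bits suffice, because at fixed $r/\eps$ the laboratories could run a power method and exchange only a few vectors, and communication complexity ignores the cost of measuring those vectors precisely. A tight bound has to use the query model and the classical link together.

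Two questions guide the paper:
\begin{center}
\emph{Can classically linked devices measure their worst-case distance with fewer queries than tomography?\\
If so, what is the price in the dimension of the Heisenberg scaling $1/\eps$?}
\end{center}

\paragraph*{Our results.}
The answer lies strictly between $\sqrt d/\eps$ and $d^2/\eps$. Below, $c>0$ is a universal constant, $d\ge2$, and $\widetilde\Theta$ hides only powers of $\log d$. The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\paragraph*{Main theorem (informal).}
For $0<\eps\le c/\sqrt d$, DDE for arbitrary unitary channels requires $\Omega(d^{3/2}/\eps)$ forward queries per device, and $\cO(d^{3/2}\log^{3/2}(d)/\eps)$ suffice. With radius $r\le1/100$ and any $0<\eps\le cr$, the complexity is
\begin{equation}\label{eq:main}
\widetilde\Theta\!\left(\frac d\eps\,\min\left\{\frac r\eps,\sqrt d\right\}\right).
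\end{equation}

Thus devices of radius $r$ are held to the standard quantum limit $1/\eps^2$ until $\eps$ falls to about $r/\sqrt d$, whatever coherent control they have. Heisenberg scaling begins at that point. The lower bounds lose no logarithmic factor. One range is not settled here: without a promise and for $c/\sqrt d<\eps\le c$, we prove only $\Omega(d/\eps^2)$ and $\cO(d^2\log^{3/2}d)$.

The lower bound has three steps. First, we construct two Hamiltonians whose difference has a narrow band of eigenvalues at the top of its spectrum. One eigenvalue leaves the band if a hidden column of Alice's Hamiltonian is independent of the same column of Bob's, and stays inside if they are weakly correlated. Second, while that eigenvalue is inside the band, it is hidden among the others, so the column receives only an $\cO(1/d)$ share of the queries. Third, we show that forward queries with so small a share reveal little information about the column, even to an observer who is told where it is. An inequality of Hadar \emph{et al.}~\cite{HLPS} then prevents a classical link from detecting the correlation.

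The third step is the main new tool. A forward-query circuit remains a contraction when the Hamiltonian acquires a positive imaginary part. After a Fourier transform in the entries of the Hamiltonian, this says that the dual variable is nearly a positive matrix. A column of a positive matrix is controlled by the diagonal blocks, and the entropic uncertainty principle turns this control into a bound on mutual information.

The upper bound has two stages. Local tomography to a coarse accuracy $\delta$ costs $\cO(d^2/\delta)$. The laboratories then run a power method, in which each applies its small residual error to a classically described vector. This costs $\widetilde\cO(d\delta/\eps^2)$, and the stages balance at $\delta\approx\eps\sqrt d$. Table~\ref{tab:summary} lists the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Promise} & \textbf{Accuracy} & \textbf{Lower Bound} & \textbf{Upper Bound}\\
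\midrule
None & $\eps\le c/\sqrt d$ & $\Omega(d^{3/2}/\eps)$ & $\cO(d^{3/2}\log^{3/2}(d)/\eps)$\\
Radius $r\le1/100$ & $\eps\le cr/\sqrt d$ & $\Omega(d^{3/2}/\eps)$ & $\cO(d^{3/2}\log^{3/2}(d)/\eps)$\\
Radius $r\le1/100$ & $cr/\sqrt d<\eps\le cr$ & $\Omega(dr/\eps^2)$ & $\cO(dr\log^3(d)/\eps^2)$\\
None (not tight) & $c/\sqrt d<\eps\le c$ & $\Omega(d/\eps^2)$ & $\cO(d^2\log^{3/2}d)$\\
\bottomrule
\end{tabular}
\caption{Forward queries per device for DDE of unitary channels under LOCC (Theorems~\ref{thm:lower} and~\ref{thm:upper}).}
\label{tab:summary}
\end{table}

\paragraph*{Related works.}
\begin{enumerate}
\item \textbf{\emph{Diamond Distance Estimation and Certification.}}
Bao and Wang~\cite{BW} estimate the diamond distance with $\cO(\sqrt d/\eps)$ queries when one computer has $U$, $V$ and both inverses. This matches a lower bound of Jeon and Oh~\cite{JO}. Their algorithm searches the spectrum of $U^\dagger V$ coherently, and our model offers no direct way to apply that product.

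\item \textbf{\emph{Learning without Inverses.}}
Tang and Wright~\cite{TW} showed that inverses are needed for the usual speedup of amplitude estimation. Further forward-only lower bounds concern Hamiltonian testing~\cite{ACCGL,ELZ} and state distinguishing~\cite{WCC}. As in~\cite{TW}, we purify a random oracle and examine it in a Fourier basis. The expression $\min\{d/\eps^2,d^{3/2}/\eps\}$ also appears for inverse-free state estimation~\cite{Chen} and for classical shadows of unitary channels~\cite{HLSZY}. Those tasks return a description from which many numbers can be read, and the lower bound of~\cite{HLSZY} is a packing argument. DDE returns one number, and our proofs use neither result.

\item \textbf{\emph{Information Complexity and Power Methods.}}
Conditioning so that the two inputs become independent, apart from one hidden coordinate, follows Bar-Yossef \emph{et al.}~\cite{BJKS}. The Gaussian smoothing in Proposition~\ref{prop:info} is the PAC-Bayesian method, as used for random quadratic forms by Oliveira~\cite{Oliveira}. Our algorithm adapts the noisy power method~\cite{Oja,HP}. It also uses classical shadows~\cite{HKP} and the known device of keeping an eigenvector as a phase reference~\cite{HKOT,BW}.
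\end{enumerate}

Section~\ref{sec:prelim} gives the model and the results we quote. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds. Section~\ref{sec:compare} compares access models, and Section~\ref{sec:discussion} lists open problems. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. We write $|x|$ for the Euclidean norm and $\|M\|$ for the operator norm. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. Mutual information, relative entropy and differential entropy are $\MI$, $\KL$ and $\Ent$.

The circular complex Gaussian law with mean $m$ and covariance $\Gamma$ is $\CN(m,\Gamma)$. The law $\GUE(n)$ on $n\times n$ Hermitian matrices has density proportional to $e^{-\tr G^2/2}$, so every entry has variance one. We use two standard facts~\cite{AGZ}. The ratio $\|G\|/\sqrt n$ tends to $2$ in probability and in mean. A function of $G$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $L$ with probability at most $2e^{-L^2/2}$.

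A \emph{gap} of a unitary $W$ is a maximal open arc of the unit circle that contains no eigenvalue. If $\operatorname{gap}(W)$ is the length of the longest one, then~\cite{Acin,HKOT}
\begin{equation}\label{eq:diamond}
\|\cU-\cV\|_\diamond=2\sin\!\left(\tfrac12\max\{\operatorname{gap}(U^\dagger V),\pi\}\right).
\end{equation}
The Cayley transform $K(H):=(I+iH)(I-iH)^{-1}$ of a Hermitian matrix is unitary. An eigenvalue $\lambda$ of $H$ gives the eigenphase $2\arctan\lambda$.

\subsection{Channel Learning Model}

A protocol has finitely many rounds of messages from finite alphabets. Between messages, each party applies arbitrary quantum operations to its own finite-dimensional registers, interleaved with queries to its channel. Quantum memory may be kept throughout. The parties share classical randomness but no entanglement. Each makes at most $T$ queries on every branch. The transcript $\Pi$ includes the output. Our lower bound also permits controlled queries, and our algorithm does not need them.

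Let $\mathsf Q(d,\eps,r)$ be the least $T$ that solves DDE with radius $r$. By composing with a known gate we may take the target to be the identity. The value $r=2$ imposes no promise.

Given the shared randomness and the messages so far, the laboratories are in a product state. The law of each message therefore depends only on the sender's oracle and on earlier messages. In this sense the transcript is that of a classical randomized protocol whose inputs are the two oracles.

\subsection{Known Results}

\begin{lemma}[Testing correlations; Eq.~(10) and Theorems 4 and 5 of~\cite{HLPS}]\label{lem:HLPS}
Alice holds $X=(X_i)_i$ and Bob holds $Y=(Y_i)_i$, where the pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with standard marginals and correlation $\rho$. Let $P^\rho_\Pi$ be the law of the transcript of an interactive randomized protocol. Then
\[
\KL(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2\,\MI(\Pi;X,Y),
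\]
where the mutual information is evaluated at correlation $\rho$.
\end{lemma}

\begin{lemma}[Entropic uncertainty~\cite{Beckner,BBM}]\label{lem:uncertainty}
Let $\psi$ be a Schwartz function of unit $L^2$ norm on $\CC^N\cong\mathbb R^{2N}$. Let $\hat\psi(\xi)$ be its unitary Fourier transform, with kernel $e^{-i\re\xi^\dagger v}$. Then $\Ent(|\psi|^2)+\Ent(|\hat\psi|^2)\ge2N\log(\pi e)$.
\end{lemma}
By concavity of entropy, the same inequality holds for vector-valued $\psi$.

\begin{lemma}[Unitary tomography~\cite{HKOT}]\label{lem:tomography}
With $\cO(d^2/\delta)$ forward queries to a unitary channel, one can output a unitary channel that is within diamond distance $\delta$ of it with probability at least $0.95$.
\end{lemma}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for all $d\ge2$, $0<r\le2$ and $0<\eps\le cr$,
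\[
\mathsf Q(d,\eps,r)=\Omega\!\left(\frac d\eps\,\min\left\{\frac r\eps,\sqrt d\right\}\right).
\]
The bound holds even if controlled forward queries are allowed.
\end{theorem}

We first define a distinguishing problem that every estimator solves. We then bound the query weight on a hidden direction, convert that bound into one on information, and apply Lemma~\ref{lem:HLPS}.

\subsection{The Distinguishing Problem}

The construction has constants $L\ge1$ and $0<\theta\le1/100$ and an integer $n$, all chosen in Section~\ref{sec:finish}. Put
\begin{equation}\label{eq:parameters}
\rho=\frac{640L}{\sqrt n},\quad \nu=\sqrt{1+\frac2{\theta^2}},\quad \sigma=\frac\eps L,\quad \delta=16\nu\sigma\sqrt n,\quad k=\left\lfloor\frac{d-1}{2n+1}\right\rfloor,\quad \eta=3e^{-L^2/2}.
\end{equation}
We assume that $k\ge1$, that $\delta\le1/100$, and that $n$ is sufficiently large in terms of $L$ and $\theta$. In particular, $\rho\le\theta$ and $n\ge\theta^{-3}$.

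\paragraph*{One block.}
Let $e_0,\dots,e_{2n}$ be a Haar-random orthonormal basis of $\CC^{2n+1}$. Let $I_E$ project onto $E=\operatorname{span}(e_0,\dots,e_n)$. For $h\in\mathbb R$, $a\in\CC^n$ and an $n\times n$ Hermitian matrix $X$, write $[h,a,X]$ for the operator that vanishes on $E^\perp$ and has matrix
$\left(\begin{smallmatrix}h&a^\dagger\\a&X\end{smallmatrix}\right)$
in the basis $e_0,\dots,e_n$. Let $\mu$ be the expected top eigenvalue of $G+10\sqrt n\,e_0e_0^\dagger$, where $G\sim\GUE(n+1)$ acts on $E$. With $u_1,\dots,u_n$ independent and uniform on $[-L,L]$, set
\[
\Delta_0=10\sqrt n\,e_0e_0^\dagger-\mu I_E+\sum_{l=1}^nu_l\,e_{n+l}e_{n+l}^\dagger .
\]
Draw the following variables independently.
\begin{itemize}
\item A common scalar $h\sim\mathcal N(0,\theta^{-2})$.
\item A common Hermitian matrix $S_0$. In the basis $(e_i)$, its entries on and below the diagonal are independent centered Gaussians, real on the diagonal and circular elsewhere. For $1\le i,j\le n$, the variance is $0$ at $(0,0)$, $\nu^2-1-\rho$ at $(i,0)$, and $\nu^2-1$ at $(i,j)$. All remaining variances are $\nu^2$.
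\item Private variables $h_A,h_B\sim\mathcal N(0,1)$, $\;X_A,X_B\sim\GUE(n)$ and $a'',b''\sim\CN(0,\frac{1+\rho}2I_n)$.
\item A jointly Gaussian pair $a',b'$, each with law $\CN(0,\frac12I_n)$. In a \emph{correlated} block, the $2n$ pairs of corresponding real coordinates are independent and have correlation $\rho$. In an \emph{uncorrelated} block, $a'$ and $b'$ are independent.
\end{itemize}
With $a=a'+a''$ and $b=b'+b''$, the block is the pair
\begin{equation}\label{eq:block}
A=\frac\sigma{\sqrt2}(S_0-\Delta_0)+\sigma[h+h_A,a,X_A],\qquad
B=\frac\sigma{\sqrt2}(S_0+\Delta_0)+\sigma[h+h_B,b,X_B].
\end{equation}
Define $S=(A+B)/(\sqrt2\sigma)$ and $\Delta=(B-A)/(\sqrt2\sigma)$.

In a correlated block, $(b-a)/\sqrt2$ and $(a+b)/\sqrt2$ are independent, with covariances $I$ and $(1+\rho)I$. The variances of $S_0$ were chosen so that
\begin{equation}\label{eq:structure}
\Delta=\Delta_0+G,\qquad G\sim\GUE(n+1)\text{ on }E,\qquad S\sim\nu\,\GUE(2n+1),
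\end{equation}
where $S$, the basis $(e_i)$, the $u_l$ and the matrix of $G$ in that basis are independent.

Let $\lambda_0\ge\dots\ge\lambda_n$ be the eigenvalues of $M=G+10\sqrt n\,e_0e_0^\dagger$ on $E$. Call a correlated block \emph{regular} if
\begin{equation}\label{eq:regular}
|\lambda_0-\mu|\le L,\qquad \max_{i\ge1}|\lambda_i|\le3\sqrt n,\qquad \|S\|\le5\nu\sqrt n .
\end{equation}
By interlacing, the second condition follows from $\|G\|\le3\sqrt n$. The two facts about the GUE show that a correlated block is regular with probability at least $1-\eta$, and that $10\sqrt n\le\mu\le13\sqrt n$.

\begin{problem}[Distinguishing Problem]\label{prob:test}
Choose $J$ uniformly from $\{1,\dots,k\}$. For $j\ne J$, let $(A_j,B_j)$ be independent correlated blocks conditioned to be regular. On $\CC^d$ set
\[
A=A_1\oplus\dots\oplus A_k\oplus0\oplus(0),\qquad B=B_1\oplus\dots\oplus B_k\oplus0\oplus(-3\delta),
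\]
where the last summand has dimension one and the zero summand fills any unused dimensions. The devices implement $U=K(A)$ and $V=K(B)$. Decide between two cases:
\begin{enumerate}
\item Block $J$ is a correlated block, with no conditioning.
\item Block $J$ is an uncorrelated block.
\end{enumerate}
\end{problem}

From now on $e_0$, $E$, $h$, $a$, $b$ and the other block variables refer to block $J$. Let $\cD$ consist of $J$, the other blocks, the basis $(e_i)$, the $u_l$ and $S_0$. Its law is the same in both cases.

Removing the correlation lengthens the column $b-a$ slightly. This pushes one eigenvalue of $\Delta$ above the band $[-L,L]$, which the diamond distance detects.

\begin{lemma}\label{lem:gap}
There is a number $D_*$, depending only on the parameters, for which the following holds with probability at least $1-\eta$ in either case. Both channels are within diamond distance $8\delta$ of the identity. Their distance from each other is less than $D_*-\eps$ in Case 1 and greater than $D_*+\eps$ in Case 2.
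\end{lemma}

The proof is in Appendix~\ref{app:gap}.

\subsection{Query Weight}

Fix a protocol and its shared randomness. Purify all measurements and pad with idle calls. The result is a sequence of fixed isometries and $2T$ calls to $I\oplus U\oplus V=K(H)$, where $H=0\oplus A\oplus B$. This form includes controlled queries. Let $F(A,B)$ be the final unit vector. The transcript is obtained by measuring one of its registers. The same product of matrices defines $F$ at non-Hermitian arguments whenever $I-iH$ is invertible.

\begin{lemma}[Analytic continuation]\label{lem:analytic}
Let $A,B$ be Hermitian.
\begin{enumerate}
\item For $Y_A,Y_B\succeq0$, the map $z\mapsto F(A+zY_A,B+zY_B)$ is holomorphic near the closed upper half-plane and has norm at most one on it.
\item There is a matrix $\varrho=\varrho(A,B)\succeq0$ with $\tr\varrho\le2T$ such that, for all $Y\succeq0$,
\[
|F(A+iY,B+iY)|^2\ge1-2\min\big\{1,\sqrt{\tr Y\varrho}\big\}.
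\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z\succeq0$, put $D_Z=(I-iH+Z)^{-1}$. This inverse exists because the Hermitian part of $I-iH+Z$ is at least $I$. Since $K(H+iZ)=2D_Z-I$,
\begin{equation}\label{eq:defect}
I-K(H+iZ')^\dagger K(H+iZ)=2D_{Z'}^\dagger(Z'+Z)D_Z .
\end{equation}
Taking $Z'=Z$ shows that each call is a contraction. This proves the first claim.

For the second, let $Z=0\oplus Y\oplus Y$. Let $\psi_t$ and $\psi_t'$ be the vectors before call $t$ for $H$ and for $H+iZ$, and let $F$ and $F'$ be the final vectors. Define $\varrho$ by $\tr Y\varrho=\sum_t|Z^{1/2}D_0\psi_t|^2$. Its trace is at most $2T$ because $\|D_0\|\le1$. Summing~\eqref{eq:defect} over the calls gives
\[
1-\langle F,F'\rangle=2\sum_t\langle Z^{1/2}D_0\psi_t,Z^{1/2}D_Z\psi_t'\rangle,\qquad
4\sum_t|Z^{1/2}D_Z\psi'_t|^2=1-|F'|^2\le1 .
\]
By Cauchy--Schwarz, $|F'|\ge|\langle F,F'\rangle|\ge1-\sqrt{\tr Y\varrho}$.
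\end{proof}

The matrix $\varrho$ records where the protocol spends its queries. The quantity that matters to us is
\[
w=e_0^\dagger\varrho\,e_0+\frac1n\tr(I_E\varrho).
\]
In Case 1, even a complete description of $A$ and $B$ does not locate $e_0$. As a result, $w$ is typically $\cO(T/d)$.

\begin{lemma}\label{lem:weight}
In Case 1, for every $\beta>0$,
\[
\E\min\{1,\beta w\}\le\eta+CL\sqrt{\frac{\beta T}{kn}} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:weight}.

\subsection{From Query Weight to Information}

\begin{proposition}\label{prop:info}
In Case 1, condition on any values of $\cD$, $h_A$ and $h_B$. Under this conditional law, let
\[
\omega=\E\min\left\{1,\frac{\sigma w}{\theta^2\sqrt n}\right\}.
\]
Then $\MI(\Pi;a',b')\le Cn(\theta+\sqrt\omega)$, where $C$ does not depend on any parameter.
\end{proposition}

\begin{proof}
Put $N=2n$, $v=(a,b)\in\CC^N$ and $v'=(a',b')$. Then $v\sim\CN(0,\Gamma)$ with $I\preceq\Gamma\preceq(1+\rho)I$. The oracles are affine functions of $g=(h,v,X_A,X_B)$. Give the real vector space of such tuples the inner product
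\[
\langle g,\tilde g\rangle=h\tilde h+2\re v^\dagger\tilde v+\tr X_A\tilde X_A+\tr X_B\tilde X_B .
\]
The density of $g$ is $\gamma(g)\propto e^{-\mathcal Q(g)}$, where
\[
\mathcal Q(g)=\tfrac12\theta^2h^2+v^\dagger\Gamma^{-1}v+\tfrac12\tr X_A^2+\tfrac12\tr X_B^2 .
\]

\paragraph*{The Fourier variable.}
The function $\Psi(g)=\sqrt{\gamma(g)}\,F(g)$ has unit $L^2$ norm. It is Schwartz, because all derivatives of $F$ are bounded. Let $\hat\Psi$ be its unitary Fourier transform with kernel $e^{-i\langle P,g\rangle/2}$. Let $P=(p,\xi,R_A,R_B)$ be random with density $|\hat\Psi|^2$, and write $R=R_A\oplus R_B$.

Call $Y=(y_0,(z_A,z_B),Y_A,Y_B)$ \emph{positive} if $[y_0,z_A,Y_A]\succeq0$ and $[y_0,z_B,Y_B]\succeq0$. For positive $Y$, Lemma~\ref{lem:analytic} and the Gaussian decay allow us to shift the contour along each line parallel to $Y$. The Fourier transform of $g\mapsto\Psi(g+iY)$ is therefore $e^{-\langle Y,P\rangle/2}\hat\Psi(P)$. The complexified quadratic form satisfies $\re\mathcal Q(g+iY)=\mathcal Q(g)-\mathcal Q(Y)$. Plancherel's theorem now gives
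\begin{equation}\label{eq:laplace}
\E\,e^{-\langle Y,P\rangle}=e^{\mathcal Q(Y)}\,\E_g|F(g+iY)|^2\le e^{\mathcal Q(Y)}.
\end{equation}

For $y\ge0$ and $x=(x_A,x_B)\in\CC^N$, the tuple $(y^2,yx,x_Ax_A^\dagger,x_Bx_B^\dagger)$ is positive. Hence $\E e^{f_y(x)}\le1$, where
\[
f_y(x)=-y^2p-2y\re x^\dagger\xi-x^\dagger Rx-\tfrac12\theta^2y^4-y^2|x|^2-\tfrac12|x|^4 .
\]
For $s>0$, let $Z_{y,s}$ be the average of $e^{f_y(x)}$ over $x\sim\CN(0,s^2I)$. It is a function of $P$ with mean at most one, so $\Pr[\log Z_{y,s}>t]\le e^{-t}$. For every $m\in\CC^N$, a change of measure and Jensen's inequality give
\[
\log Z_{y,s}\ge\E_{x\sim\CN(m,s^2I)}f_y(x)-|m|^2/s^2 .
\]
Under this law, $\E|x|^4\le8|m|^4+16N^2s^4$. We obtain, simultaneously for all $m$,
\begin{multline}\label{eq:variational}
-2y\re m^\dagger\xi-m^\dagger(R+s^{-2}I)m-y^2|m|^2-4|m|^4\\
\le\log Z_{y,s}+y^2p+s^2\tr R+\tfrac12\theta^2y^4+y^2s^2N+8N^2s^4 .
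\end{multline}
In particular, $m$ may depend on $P$.

\paragraph*{The diagonal blocks.}
Consider the event
\[
\cG=\big\{p\le\theta^2\sqrt N,\quad \tr R\le\theta^2N^{3/2},\quad R\succeq-15\sqrt N\,I\big\}.
\]
Each of the first two conditions has the form $\langle Y,P\rangle\le1$ for a positive $Y$, namely
\[
Y=\theta^{-2}N^{-1/2}(1,0,0,0)\qquad\text{or}\qquad Y=\theta^{-2}N^{-3/2}(0,0,I,I).
\]
Both satisfy $\mathcal Q(Y)\le\theta/2$, since $N\ge\theta^{-3}$. Each shifts $A$ and $B$ by the same matrix, whose trace against $\varrho$ is at most $\sigma w/(\theta^2\sqrt n)$. Apply~\eqref{eq:laplace} to $Y$ and to $2Y$, and use the second part of Lemma~\ref{lem:analytic}:
\[
\E e^{-\langle Y,P\rangle}\ge1-2\sqrt\omega,\qquad \E e^{-2\langle Y,P\rangle}\le e^{2\theta}\le1+3\theta .
\]
Thus $\E(1-e^{-\langle Y,P\rangle})^2\le3\theta+4\sqrt\omega$, and $\Pr[\langle Y,P\rangle>1]\le C(\theta+\sqrt\omega)$.

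For the third condition, use~\eqref{eq:variational} with $y=0$ and $s^2=N^{-1/2}$. Take $m$ to be a bottom eigenvector of $R$ with $|m|^2=\sqrt N$. This yields
\[
-\sqrt N\,\lambda_{\min}(R)\le\log Z_{0,s}+N^{-1/2}\tr R+13N .
\]
So the second condition implies the third, except on an event of probability at most $e^{-N}$. Altogether,
\begin{equation}\label{eq:good}
\Pr[\cG^c]\le C(\theta+\sqrt\omega).
\end{equation}

\paragraph*{The hidden column.}
Now take $y^2=\sqrt N$ and $s^2=\theta/\sqrt N$, so that $y^2s^2=\theta$. Put $\zeta=\theta^{-1}\max\{\log Z_{y,s},0\}$. On $\cG$ define
\[
\Sigma=I+s^2R\succeq\tfrac12I,\qquad q=\xi^\dagger\Sigma^{-1}\xi .
\]
Note that $\log\det\Sigma\le s^2\tr R\le\theta N$. Substitute $m=-tys^2\Sigma^{-1}\xi$, with $t\ge0$, into~\eqref{eq:variational}. Then $|m|^2\le2t^2\theta s^2q$, and division by $\theta$ gives
\begin{equation}\label{eq:q}
2tq-(1+2\theta)t^2q-16\theta^3t^4q^2/N\le(1+10\theta)N+\zeta .
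\end{equation}
If $q\le2N$, the choice $t=1$ gives $q\le(1+15\theta)N+\zeta$. If $q>2N$, the choice $t=\sqrt{2N/q}$ gives
\[
2\sqrt{2Nq}\le3.2N+\zeta\le1.6\sqrt{2Nq}+\zeta,
\]
and so $q\le4\zeta^2/N$. Since $\E\zeta\le1/\theta$ and $\E\zeta^2\le2/\theta^2$, we conclude that
\begin{equation}\label{eq:excess}
\E\big[\one_\cG\,(\log\det\Sigma+q-N)\big]\le C\theta N .
\end{equation}

\paragraph*{The information bound.}
Transform $\Psi$ only in the variables $(h,X_A,X_B)$, and measure the transcript register. The squared norm defines a joint law of $O=(\Pi,p,R)$ and $v$. By Plancherel's theorem, $(\Pi,v)$ has its true law. Adjoin $v'$ by drawing it from its conditional law given $v$. Then
\[
\MI(\Pi;v')\le\MI(O;v')=\E\,\KL(P_{v'|O}\|P_{v'}).
\]
The event $\cG$ and the matrix $\Sigma$ are functions of $O$. Transforming also in $v$ defines a joint law of $(O,\xi)$, with the same law of $O$, that extends the law of $P$. Given $O$, the densities of $v$ and $\xi$ are the squared norms of a Fourier pair.

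On $\cG$, comparison with $\CN(0,\Sigma)$ bounds the entropy of $\xi$ given $O$ by $N\log\pi+\log\det\Sigma+\E[q\mid O]$. Data processing and Lemma~\ref{lem:uncertainty} therefore give
\begin{align*}
\KL(P_{v'|O}\|P_{v'})&\le\KL(P_{v|O}\|P_v)\\
&=-\Ent(P_{v|O})+N\log\pi+\log\det\Gamma+\E[v^\dagger\Gamma^{-1}v\mid O]\\
&\le\log\det\Gamma+\E[\log\det\Sigma+q-N\mid O]+\E[v^\dagger\Gamma^{-1}v-N\mid O].
\end{align*}
We have $\log\det\Gamma\le\rho N$ and $\E|v^\dagger\Gamma^{-1}v-N|\le\sqrt N$. With~\eqref{eq:excess}, the contribution of $\cG$ is at most $C\theta N$.

Off $\cG$ we use the private noise $v-v'$. The covariance of $v'$ is at least $I/4$, and that of the noise is at least that of $v'$. The formula for relative entropy between Gaussians gives $\KL(P_{v'|v}\|P_{v'})\le N+4|v|^2$. By convexity, the contribution of $\cG^c$ is at most
\[
\E\big[\one_{\cG^c}(N+4|v|^2)\big]\le CN\Pr[\cG^c]+C\sqrt N .
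\]
Equation~\eqref{eq:good} completes the proof.
\end{proof}

\subsection{Lower Bound for DDE}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $8\delta\le r$ and $\eta\le1/24$. By Lemma~\ref{lem:gap}, comparing the output of an estimator with $D_*$ distinguishes the cases of Problem~\ref{prob:test} with advantage at least $1/3-2\eta\ge1/4$. Fix the shared randomness so as to keep this advantage. By Pinsker's inequality, the relative entropy of the transcript in Case 1 with respect to Case 2 is at least $1/8$.

Given $\cD$ and $h$, the protocol is a classical protocol on the inputs $a'$ and $b'$. The triples $(h_A,a'',X_A)$ and $(h_B,b'',X_B)$ serve as private randomness. Lemma~\ref{lem:HLPS} and convexity give
\[
\tfrac18\le\rho^2\,\MI(\Pi;a',b'\mid\cD,h),
\]
with the information evaluated in Case 1. By the chain rule and independence,
\[
\MI(\Pi;a',b'\mid\cD,h)\le\MI(\Pi;a',b'\mid\cD,h_A,h_B)+\MI(\Pi;h\mid\cD,a',b').
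\]
The oracles depend on $h$ only through $(h+h_A,h+h_B)$, so the last term is at most $\frac12\log(1+2\theta^{-2})=\log\nu$. Bound the other term by Proposition~\ref{prop:info}, Jensen's inequality and Lemma~\ref{lem:weight} with $\beta=\sigma/(\theta^2\sqrt n)$. Since $\rho^2n=(640L)^2$, we get
\begin{equation}\label{eq:final}
\frac18\le CL^2\left(\sqrt\eta+\theta+\frac{\log\nu}n+\sqrt L\left(\frac{\sigma T}{\theta^2kn^{3/2}}\right)^{1/4}\right).
\end{equation}
Choose $L$ large, then $\theta$ small, and then $n_0$ large, so that the first three terms contribute at most $1/16$ for all $n\ge n_0$. This is possible because $L^2\sqrt\eta\to0$ as $L\to\infty$. All three choices are universal, and~\eqref{eq:final} now gives $T=\Omega(kn^{3/2}/\eps)$.

Finally, take
\[
n=\left\lfloor\min\left\{\frac{d-2}2,\ \Big(\frac r{3200\,\nu\eps}\Big)^2\right\}\right\rfloor .
\]
If $d\ge2n_0+2$ and $c$ is small enough, then $n\ge n_0$, $k\ge1$ and $kn\ge d/12$. Also $\delta\le r/200$, so $\delta\le1/100$ and $8\delta\le r$. Thus $T=\Omega(d\sqrt n/\eps)$, as claimed.

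For $d<2n_0+2$ the claim is $\Omega(1/\eps)$. With $U=I$, an estimator distinguishes $V=I$ from $V=\operatorname{diag}(e^{3i\eps},1,\dots,1)$. The two final vectors differ by at most $3\eps T$, which proves this case.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We first describe how the laboratories multiply a known vector by the unknown part of $U^\dagger V$. We then use these products in a power method. Throughout, both parties know unitaries $\hat U$ and $\hat V$ whose channels are within diamond distance $\delta\le1/100$ of $\cU$ and $\cV$. Notation in this section is independent of Section~\ref{sec:lower}.

\subsection{Distributed Matrix--Vector Products}

\paragraph*{A phase reference.}
Alice keeps one maximally mixed $d$-dimensional register for the whole protocol. It is a mixture of eigenvectors of $\hat U^\dagger U$, so we may condition on an eigenvector, with eigenvalue $e^{i\alpha}$. Controlled swaps route one use of $\hat U^\dagger U$ either to a target or to this register. Up to a global phase, this implements the controlled version of $X_A=e^{-i\alpha}\hat U^\dagger U$ and leaves the reference unchanged. Bob defines $X_B$ in the same way. By~\eqref{eq:diamond}, all eigenphases of $X_A$ and $X_B$ lie in $[-1.1\delta,1.1\delta]$. The matrix
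\[
W=X_A^\dagger W_0X_B,\qquad W_0=\hat U^\dagger\hat V,
\]
equals $U^\dagger V$ up to a phase, and $\|W-W_0\|\le2.2\delta$.

\begin{definition}
A \emph{sampler} for a $d\times d$ matrix $M$ takes a classical description of $x\in\CC^d$ and returns a random vector $y$ such that
\[
\E y=Mx,\qquad \E|u^\dagger(y-Mx)|^2\le s^2|x|^2/d\quad\text{for every unit vector }u .
\]
We call $s$ its \emph{noise} and $(\|M\|^2+s^2)^{1/2}$ its \emph{size}.
\end{definition}

Note that $\E|y|^2\le(\|M\|^2+s^2)|x|^2$. A known matrix has a sampler with no noise. By the triangle inequality, size is subadditive, even for correlated outputs. It is also submultiplicative under composition with fresh randomness. Indeed, the composed sampler for $M_2M_1$ has squared noise at most $\|M_2\|^2s_1^2+s_2^2(\|M_1\|^2+s_1^2)$.

\begin{lemma}\label{lem:sampler}
Let $\phi\in\mathbb R$, and let $\Xi$ be the Hermitian part of $e^{-i\phi}(W-W_0)$. For every integer $\ell\ge1$, there is a matrix $\tilde\Xi$ with $\|\tilde\Xi-\Xi\|\le C\delta4^{-\ell}$ that has an LOCC sampler of size at most $9\delta$. One call uses $\cO(\ell d/\delta)$ queries per device.
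\end{lemma}

\begin{proof}
Let $X$ be $X_A$ or $X_B$, and put $m=\lfloor1/(10\delta)\rfloor$. For a unit vector $x$, the owner of $X$ prepares $(|0\rangle x+|1\rangle X^mx)/\sqrt2$ with $m$ queries. It measures this state with the rank-one POVM of a finite state $3$-design. For the outcome $\varphi$, the snapshot $\hat\rho=(2d+1)\varphi\varphi^\dagger-I$ is unbiased, and $\tr O\hat\rho$ has variance at most $3\tr O^\dagger O$ for traceless $O$~\cite{HKP}. Hence
\[
y=2(\langle1|\otimes I)\,\hat\rho\,(|0\rangle\otimes x)
\]
has mean $X^mx$, and $u^\dagger y$ has variance at most $12$ for every unit $u$. Average $300d$ repetitions and subtract $x$. This is a sampler for $F=X^m-I$ with noise $1/5$. Since $\|F\|\le0.11$, its size is at most $1/4$.

The eigenphases of $X$, multiplied by $m$, lie in $[-0.11,0.11]$. Therefore
\[
X^{\pm1}-I=\sum_{j\ge1}\binom{\pm1/m}jF^j,\qquad \left|\binom{\pm1/m}j\right|\le\frac1m .
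\]
A chain of $\ell$ calls to the sampler for $F$ gives samplers for $F,F^2,\dots,F^\ell$. The series truncated at $j=\ell$ thus has a sampler of size at most $1/(3m)\le4\delta$, and the truncation error is at most $4\delta\cdot4^{-\ell}$. In particular, $X^\dagger-I$ is sampled with forward queries alone.

Now expand
\[
W-W_0=(X_A^\dagger-I)W_0+W_0(X_B-I)+(X_A^\dagger-I)W_0(X_B-I),
\]
and expand its adjoint in the same way. Replace each bracket by its truncated series. Each of the two expansions has a sampler of size at most $8\delta+16\delta^2\le9\delta$, and so does their combination $\tilde\Xi$. The parties announce all measurement outcomes, so both know every intermediate vector.
\end{proof}

\subsection{The Distributed Power Method}

The known part of the matrix can be far larger than $\delta$. We handle it with a resolvent, so that the number of iterations depends only on $\delta/\eps$ and $\log d$. Algorithm~\ref{alg:power} gives the procedure.

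\begin{algorithm}[t]
\caption{Distributed Top Eigenvalue Estimation}\label{alg:power}
\KwIn{a known Hermitian $H_0$, a sampler for $\tilde\Xi$, a step size $\beta$, a number of steps $t$.}
\KwOut{an estimate of $\lambda_{\max}(H_0+\Xi)$.}
Put $D=\lambda_{\max}(H_0)I-H_0$ and $R=(I+\beta D)^{-1/2}$.\\
Draw a shared Haar-random unit vector $x_0$.\\
\For{$j=0,\dots,t-1$}{
Call the sampler on $Rx_j$ to obtain $y_j$, and set $x_{j+1}=R(Rx_j+\beta y_j)$.
}
Return $\lambda_{\max}(H_0)+(\log|x_t|)/(\beta t)$.
\end{algorithm}

\begin{lemma}\label{lem:power}
Let $0<\eps\le\delta$, and let $\Xi$ be Hermitian with $\|\Xi\|\le3\delta$. Suppose that $\tilde\Xi$ has a sampler of size at most $9\delta$ and that $\|\tilde\Xi-\Xi\|\le c_0\eps/(\sqrt d\log d)$, for a small universal constant $c_0$. Then, for a suitable $\beta$ and $t=\cO(\delta^2\log^2(d)/\eps^2)$, Algorithm~\ref{alg:power} has error at most $\eps$ with probability at least $0.95$.
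\end{lemma}

The proof is in Appendix~\ref{app:power}.

\begin{proposition}\label{prop:refine}
Given $\hat U$ and $\hat V$ as above, and $0<\eps\le\delta\le1/100$, the laboratories can estimate $\|\cU-\cV\|_\diamond$ to error $\eps$ with probability at least $0.8$ using
\[
\cO\!\left(\frac{d\delta}{\eps^2}\,\log^2(d)\,\log\frac{d\delta}\eps\right)
\]
forward queries per device.
\end{proposition}

\begin{proof}
The matrices $W$ and $W_0$ are normal and $2.2\delta$-close. So each eigenphase of either is within $3\delta$ of an eigenphase of the other. At most two gaps of $W_0$ are longer than $3\pi/4$. Each such gap $(\phi_1,\phi_2)$ determines a gap $(\phi_1',\phi_2')$ of $W$ with $|\phi_i'-\phi_i|\le3\delta$. Every gap of $W$ longer than $\pi$ arises in this way.

Take $\phi=\phi_1+\pi/4$. The eigenphase of $W$ nearest to $\phi$ is $\phi'_1$, so the Hermitian part of $e^{-i\phi}W$ has top eigenvalue $\cos(\phi-\phi_1')$. Estimate it to error $\eps/4$ by Lemmas~\ref{lem:sampler} and~\ref{lem:power}, taking $H_0$ to be the Hermitian part of $e^{-i\phi}W_0$ and $\ell=\cO(\log(d\delta/\eps))$. On $[\pi/4-3\delta,\pi/4+3\delta]$ the slope of the cosine has modulus at least $1/2$. We thus obtain $\phi_1'$ to error $\eps/2$. The choice $\phi=\phi_2-\pi/4$ gives $\phi_2'$ in the same way.

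At most four runs therefore determine $\max\{\operatorname{gap}(W),\pi\}$ to error $\eps$. By~\eqref{eq:diamond}, the diamond distance is a $1$-Lipschitz function of this quantity. Each run uses $\cO(t\ell d/\delta)$ queries. The guarantee holds for every pair of reference eigenvectors, and hence for their mixture.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge2$. For $0<\eps\le1/100$,
\[
\mathsf Q(d,\eps,2)=\cO\!\left(d^2+\frac{d^{3/2}\log^{3/2}d}\eps\right).
\]
For $0<\eps\le r\le1/100$,
\[
\mathsf Q(d,\eps,r)=\cO\!\left(\min\left\{\frac{dr\log^3d}{\eps^2},\ \frac{d^{3/2}\log^{3/2}d}\eps\right\}\right).
\]
\end{theorem}

\begin{proof}
Put $\delta_*=\eps\max\{1,\sqrt d/\log^{3/2}d\}$. Without a promise, take $\delta=\min\{\delta_*,1/100\}$. Each party applies Lemma~\ref{lem:tomography} with accuracy $\delta/2$ and announces the nearest point of a fixed finite $(\delta/2)$-net. This costs $\cO(d^2/\delta)=\cO(d^2+d^{3/2}\log^{3/2}(d)/\eps)$. Proposition~\ref{prop:refine} then costs $\cO(d\delta_*\log^3(d)/\eps^2)=\cO(d^{3/2}\log^{3/2}(d)/\eps)$. The total failure probability is at most $0.3$.

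With radius $r$, if $r\le\delta_*$ we skip tomography and use the target as $\hat U=\hat V$, with $\delta=r$. If $r>\delta_*$ we run both stages with $\delta=\delta_*$. In either case the cost is $\cO(d\min\{r,\delta_*\}\log^3(d)/\eps^2)$.
\end{proof}

For $\eps\le1/\sqrt d$ the term $d^2$ is at most $d^{3/2}/\eps$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore prove the main theorem.

\section{Comparison with Tomography and Joint Access}\label{sec:compare}

In the range $\eps\le c/\sqrt d$, three ways of obtaining the diamond distance can now be compared. Learning each device to accuracy $\eps$ costs $\Theta(d^2/\eps)$~\cite{HKOT}. Classical cooperation lowers the cost to $\widetilde\Theta(d^{3/2}/\eps)$, because the devices need to be learned only to accuracy about $\eps\sqrt d$. One computer with both channels and their inverses needs $\Theta(\sqrt d/\eps)$ queries~\cite{BW,JO}. A quantum link and inverse access together are thus worth a factor of $d$, up to logarithms.

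The two restrictions enter the lower bound at separate points. The classical link is used only through Lemma~\ref{lem:HLPS}. Proposition~\ref{prop:info} holds for any joint circuit of forward queries. Forward access is used only through Lemma~\ref{lem:analytic}, which fails with inverses because $K(H+iZ)^{-1}$ is not a contraction.

\section{Discussion}\label{sec:discussion}

We have determined, up to logarithmic factors, the forward-query cost of estimating the diamond distance between two classically linked unitary devices in two settings. For arbitrary devices and $\eps\le c/\sqrt d$ it is $d^{3/2}/\eps$. For devices within $r\le1/100$ of a known target and $\eps\le cr$ it is given by~\eqref{eq:main}. Estimation at high precision is therefore polynomially harder than certification against a known unitary, and polynomially easier than tomography.

The main remaining question concerns low precision without a known target. At constant $\eps$ our bounds are $\Omega(d)$ and $\cO(d^2)$. Our algorithm needs a coarse description of each device before it can sample products with the adjoint. Our hard instances lie near the identity, so they cannot show whether that start-up cost is necessary. It would also be of interest to find the complexity with a quantum link but no inverses, or with inverses but no link. Finally, our algorithm uses many rounds, and we do not know whether one-way communication can improve on tomography.

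\appendix
\section{Detailed proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\paragraph*{The top eigenvalue.}
A regular block has $\lambda_{\max}(\Delta)\le L$ and $\|\Delta\|\le16\sqrt n$.

In an uncorrelated block, $(b-a)/\sqrt2$ and $(a+b)/\sqrt2$ are independent, each with covariance $(1+\rho/2)I$. We can therefore obtain it from a correlated block by rescaling these two vectors. Write $G=[g,z,X]$. The rescaling replaces $M$ by
\[
M'=M+\chi\,[0,z,0],\qquad \chi=\sqrt{1+\rho/2}-1\in[\rho/5,\rho/4].
\]
With probability at least $1-\eta$, the correlated block satisfies
\[
\|G\|\le3\sqrt n,\quad |z|^2\ge n/2,\quad \lambda_0\ge\mu-L,\quad \|S\|\le4\nu\sqrt n,\quad |a+b|\le2\sqrt n .
\]
Assume these bounds. After rescaling, $\|S\|\le5\nu\sqrt n$ and $\|\Delta\|\le17\sqrt n$.

Since $7\sqrt n\le\lambda_0\le13\sqrt n$, the spectrum of $\lambda_0I-X$ lies in $[4\sqrt n,16\sqrt n]$. The top unit eigenvector of $M$ has the form $\alpha\,(1,(\lambda_0I-X)^{-1}z)$. As $|z|\le3\sqrt n$, we have $|\alpha|^2\ge1/2$. Testing $M'$ on this vector gives
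\[
\lambda_{\max}(M')\ge\lambda_0+2\chi|\alpha|^2z^\dagger(\lambda_0I-X)^{-1}z\ge\lambda_0+\frac{\rho\sqrt n}{160}\ge\mu+3L .
\]

For the moment omit the last coordinate of $\CC^d$. We have shown that, with probability at least $1-\eta$ in either case, $\|A\|,\|B\|\le\delta$ and
\begin{equation}\label{eq:separation}
\lambda_{\max}(B-A)\le\sqrt2\,\eps\ \text{ in Case 1},\qquad \lambda_{\max}(B-A)\ge3\sqrt2\,\eps\ \text{ in Case 2}.
\end{equation}

\paragraph*{From eigenvalues to eigenphases.}
For $W=K(A)^\dagger K(B)$, direct multiplication gives
\[
(I+iA)(W-e^{i\phi}I)(I-iB)=(1-e^{i\phi})(I+AB)+i(1+e^{i\phi})(B-A).
\]
Thus $-1$ is not an eigenvalue of $W$, and $e^{2i\arctan t}$ is one exactly when $B-A-t(I+AB)$ is singular. Every such $t$ satisfies $|t|\le2\delta/(1-\delta^2)\le3\delta$. For $|t|\le3\delta$,
\[
B-A-t(I+AB)=(B-A-tN_t)(I+tB),\qquad N_t=(I+B^2)(I+tB)^{-1},
\]
where $N_t$ is Hermitian and $0.99\,I\preceq N_t\preceq1.01\,I$. Let $t_+$ be the largest $t$ that gives an eigenvalue of $W$.

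In Case 1, $B-A-tN_t$ is negative definite for $1.5\eps<t\le3\delta$, so $t_+\le1.5\eps$. In Case 2, put $u=\lambda_{\max}(B-A)\le2\delta$. The top eigenvalue of $B-A-tN_t$ is nonnegative at $t=u/1.01$ and nonpositive at $t=u/0.99$. It vanishes in between, so $t_+\ge4.1\eps$ by~\eqref{eq:separation}.

The last coordinate contributes the eigenphase $-2\arctan3\delta$, which is the smallest. By~\eqref{eq:diamond}, the diamond distance is $f(t_+)$, where $f(t)=2\sin(\arctan3\delta+\arctan t)$. On $[-3\delta,3\delta]$ we have $f'\ge1$, so $D_*=f(2.8\eps)$ has the required property. Finally, all eigenphases of $U$ and $V$ lie in $[-6\delta,2\delta]$, so both channels are within $8\delta$ of the identity.\qed

\subsection{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

\paragraph*{Hiding the block.}
Put $x=\beta T/(kn)$ and $T'=T/(k\sqrt x)$, and let $\varrho_j$ be the $j$th diagonal block of $\varrho$. Given that block $J$ is regular, the blocks are independent and identically distributed, so $(A,B)$ is independent of $J$. The conditional mean of $\tr\varrho_J$ is then at most $2T/k$. By Markov's inequality, block $J$ is regular and $\tr\varrho_J\le T'$ except with probability $\eta+2\sqrt x$.

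Fix $J$, the other blocks and the matrix $S$ of block $J$. By~\eqref{eq:structure}, this does not affect the joint law of $\Delta$ and $e_0$ within that block. The matrix $\Phi=\varrho_J\one\{\tr\varrho_J\le T'\}$ is now a positive semidefinite function of $\Delta$ with trace at most $T'$. Let $\mathcal R$ be the event given by the first two conditions in~\eqref{eq:regular}. Since $\beta T'/n=\sqrt x$, it suffices to prove that
\begin{equation}\label{eq:spread}
\E\big[\one_{\mathcal R}\,e_0^\dagger\Phi e_0\big]\le CLT'/n .
\end{equation}

\paragraph*{Spectral coordinates.}
Let $t_i$ be the squared overlap of $e_0$ with the $i$th eigenvector of $M$. The density of $M$ is proportional to $\exp(-\frac12\tr M^2+10\sqrt n\,M_{00})$. By the Weyl integration formula, the ordered eigenvalues and the point $t$ of the simplex have joint density proportional to
\begin{equation}\label{eq:density}
\prod_{i<j}(\lambda_i-\lambda_j)^2\,\exp\Big(-\tfrac12\sum_i\lambda_i^2+10\sqrt n\sum_i\lambda_it_i\Big).
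\end{equation}
Since the basis $(e_i)$ is Haar-random, we can write
\[
\Delta=\sum_{i=0}^n(\lambda_i-\mu)z_iz_i^\dagger+\sum_{l=1}^nu_l\,z_{n+l}z_{n+l}^\dagger,\qquad e_0=\sum_{i=0}^n\sqrt{t_i}\,z_i,
\]
where $(z_i)$ is a Haar-random basis independent of $(\lambda,t,u)$. Multiplying the $z_i$ by independent uniform phases preserves their law and leaves $\Delta$ unchanged. The cross terms therefore vanish, and the left side of~\eqref{eq:spread} equals $\sum_{i=0}^n\E[\one_{\mathcal R}\,t_i\,z_i^\dagger\Phi z_i]$.

\paragraph*{The terms $i\ge1$.}
Condition on $\lambda$ and on all coordinates of $t$ other than $t_0$ and $t_i$. By~\eqref{eq:density}, $t_i$ is an exponential variable of rate $10\sqrt n(\lambda_0-\lambda_i)$, conditioned to lie in an interval that starts at zero. On $\mathcal R$ this rate is at least $60n$, so $\E[t_i\mid\lambda]\le1/(60n)$. Given $\lambda$, the vector $t$ is independent of $(z,\Phi)$. These terms therefore sum to at most $T'/(60n)$.

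\paragraph*{The term $i=0$.}
Condition on $t$ and on $\lambda_1,\dots,\lambda_n\in[-3\sqrt n,3\sqrt n]$, and let $f$ be the conditional density of $\lambda_0$. For $s\ge8\sqrt n$, equation~\eqref{eq:density} gives
\[
(\log f)''(s)=-1-2\sum_{i\ge1}(s-\lambda_i)^{-2}\ge-2 .
\]
For $|s-\mu|\le L$ and $0\le y\le1$, it follows that
\[
f(s+y)+f(s-y)\ge2\sqrt{f(s+y)f(s-y)}\ge2f(s)/e .
\]
Integrating over $y$ shows that $f(s)\le2$. The bound survives averaging over $t$. So, on $[-L,L]$, the law of $\lambda_0-\mu$ given $\lambda_1,\dots,\lambda_n$ is at most $4L$ times the uniform law.

Use $t_0\le1$, and replace that law by the uniform one at the cost of a factor $4L$. The $n+1$ eigenpairs $(\lambda_0-\mu,z_0),(u_1,z_{n+1}),\dots,(u_n,z_{2n})$ are then exchangeable, and permuting them leaves $\Delta$ unchanged. Hence $z_0^\dagger\Phi z_0$ has mean at most $T'/(n+1)$ under the new law. The term $i=0$ is at most $4LT'/(n+1)$, which proves~\eqref{eq:spread}.\qed

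\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}

Take
\[
\beta=\frac{c_1\eps}{\delta^2\log d},\qquad t=\left\lceil\frac{C_1\log d}{\beta\eps}\right\rceil ,
\]
where $C_1$ is large, and $c_1$ and $c_0$ are small in terms of $C_1$. Define $M=R(I+\beta\Xi)R\succeq0$ and $\tilde M=R(I+\beta\tilde\Xi)R$. Let $\tau=\|M\|$ and
\[
\lambda_*=\lambda_{\max}(\Xi-D)=\lambda_{\max}(H_0+\Xi)-\lambda_{\max}(H_0)\in[-3\delta,3\delta].
\]

\paragraph*{The growth rate.}
The variational formula for $\tau$ reads
\[
\frac{\tau-1}\beta=\max_{|x|=1}\frac{x^\dagger(\Xi-D)x}{1+\beta\,x^\dagger Dx}.
\]
If $x^\dagger Dx\le12\delta$, the quotient differs from its numerator by at most $180\beta\delta^2$. A top eigenvector of $\Xi-D$ is of this kind. If $x^\dagger Dx>12\delta$, the quotient is at most $-9\delta/(1+12\beta\delta)\le\lambda_*$. Thus $\tau=1+\beta\lambda_*+\cO(\beta^2\delta^2)\ge1/2$, and
\begin{equation}\label{eq:rate}
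\big|\beta^{-1}\log\tau-\lambda_*\big|\le C\beta\delta^2\le\eps/2 .
\end{equation}

\paragraph*{The noise.}
Since $\|R\|\le1$, one iteration is a sampler for $\tilde M$ with noise $s\le9\beta\delta$. Put $\xi=\|\tilde M-M\|$. Our choices make both $ts^2$ and $\sqrt d\,t\xi$ smaller than any prescribed constant $\kappa$. For small $\kappa$ and all $j\le t$,
\[
\E|x_j|^2\le\big((\tau+\xi)^2+s^2\big)^j\le2\tau^{2j},\qquad \|\tilde M^j\|^2\le2\tau^{2j}.
\]
Write $x_{j+1}=\tilde Mx_j+n_j$, where the $n_j$ are martingale differences. Let $u$ be a top unit eigenvector of $M$. Then
\[
u^\dagger x_t-\tau^tu^\dagger x_0=u^\dagger(\tilde M^t-M^t)x_0+\sum_{j<t}u^\dagger\tilde M^{t-1-j}n_j .
\]
The first term has modulus at most $Ct\xi\tau^t$. The summands of the second are orthogonal in $L^2$, and each has second moment at most $Cs^2\tau^{2t}/d$. Hence
\[
\E\big|u^\dagger x_t-\tau^tu^\dagger x_0\big|^2\le C\kappa\,\tau^{2t}/d .
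\]
A Haar-random $x_0$ satisfies $|u^\dagger x_0|\ge1/(10\sqrt d)$ with probability at least $0.99$. For small $\kappa$, two applications of Markov's inequality show that, with probability at least $0.95$,
\[
\frac{\tau^t}{20\sqrt d}\le|x_t|\le15\,\tau^t .
\]
On this event, $|\log|x_t|-t\log\tau|/(\beta t)\le\log(20\sqrt d)/(\beta t)\le\eps/2$. Together with~\eqref{eq:rate}, this proves the lemma.\qed

\end{document}
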